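\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\one{\mathbf 1}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Err{\mathrm{Err}}
\def\eps{\epsilon}
\def\dif{\,\mathrm d}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{\textbf{Early-stopped contrastive divergence is consistent\\ only up to spurious modes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive divergence trains an energy-based model by replacing model samples with a few Markov chain steps started at the data. This work asks whether a fixed number of steps gives a consistent density estimator when the energy is a wide shallow ReLU network and training is stopped early. The answer is negative. In every dimension $d\geq2$, for any fixed number of Metropolis steps and a Baire-generic data density, the total variation error tends to $1$ along a subsequence of sample sizes. With exact model samples, the same network and schedule are consistent for every density of finite entropy. The failure is caused by a \emph{spurious mode}, a set of vanishing volume to which training assigns nearly all the mass. It is also shown that nothing else goes wrong: after a data-dependent superlevel set of the network is deleted, contrastive divergence is consistent for every density.
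\end{abstract}

\section{Overview and main result}

An energy-based model represents a density as $q_f\propto e^f$, where $f$ is often a neural network. The likelihood gradient requires samples from $q_f$, which are expensive. Contrastive divergence (CD) substitutes the output of $k$ Markov chain steps started at a data point, with $k$ small and fixed \citep{hinton}. Whether this shortcut preserves consistency is an old question. \citet{jiang} and \citet{glaser} prove that it does for well-specified exponential families once $k$ is large enough, and the latter authors leave more general models open.

A growing network can approximate any density, and the data distribution is a fixed point of CD whenever the model contains it. One might therefore expect the bias of CD to disappear as the network grows. We show that it does not, for shallow ReLU networks trained near initialization. There are two contributions.

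\begin{enumerate}
\item \textbf{Short chains are inconsistent.} For any fixed $k$, most densities, in the sense of Baire category, make the learned model asymptotically singular to the truth along a subsequence. Exact sampling succeeds on all densities of finite entropy, and the bad densities are generic within that class too.
\item \textbf{Spurious modes are the only obstruction.} For an arbitrary density, the learned model has the correct shape outside a superlevel set of $f$ with vanishing volume. Removing such a set gives a universally consistent estimator, already for $k=1$.
\end{enumerate}

Both results build on the method with which \citet{jlt} proved consistency of early-stopped networks for classification. They compare the iterates to a deterministic infinite-width reference through a regret inequality, and keep its distance term, so that a single inequality bounds both risk and norm. Here that pair of bounds also yields a \emph{lower} bound: it constrains the iterates tightly enough to force an overshoot.

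\subsection{Main result: inconsistency of short chains}

Let $\cB$ be the closed unit ball of $\R^d$, and $\lambda$ its uniform probability measure. Densities and unmarked integrals are with respect to $\lambda$, and $q_f:=e^f/\int e^f$. With $\tilde x:=(x,1)/\sqrt2$, the network is
\[
f(x;W):=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{0,w_j^\top\tilde x\}.
\]
The first $m/2$ rows of $W_0$ are independent standard Gaussians and have $a_j=1$. The other rows are copies of these with $a_j=-1$, so that $f(\cdot;W_0)=0$.

A \emph{sampler} is a measurable assignment of a Markov kernel $K_W$ on $\cB$ to each weight matrix $W$. Given independent examples $X_0,\dots,X_{n-1}$ with density $p$, training makes one pass:
\[
Y_i\sim K_{W_i}(X_i,\cdot),\qquad
W_{i+1}:=W_i+\eta\bigl(\nabla_W f(X_i;W_i)-\nabla_W f(Y_i;W_i)\bigr).
\]
The \emph{exact sampler} $K_W(x,\cdot)=q_{f(\cdot;W)}$ gives stochastic gradient ascent on the log-likelihood. We call a sampler \emph{short} if there is a $\kappa\in(0,1]$ such that for every $W$, with $f=f(\cdot;W)$,
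\begin{equation}\label{eq:short}
K_W(x,\mathrm dy)=S_W(x,y)\min\{1,e^{f(y)-f(x)}\}\,\lambda(\mathrm dy)\quad\text{on }\{y\neq x\},
\end{equation}
where $S_W$ is symmetric and $\kappa\leq S_W\leq1/\kappa$. Any fixed number of steps of Gaussian random-walk Metropolis is a short sampler. So is any fixed number of Metropolis-adjusted Langevin steps with clipped gradients (Lemma~\ref{lem:mh}).

A \emph{schedule} consists of training times $T=T_n\to\infty$ with $1\leq T_n\leq n^{1/5}$, step sizes $\eta=T_n/n$, and even widths $m_n\geq n^2$. Writing $f_i:=f(\cdot;W_i)$, we measure the expected total variation error of a uniformly random iterate:
\[
\Err_n(p):=\E\,\frac1n\sum_{i<n}\TV(p,q_{f_i})\in[0,1].
\]
Let $\cP$ be the set of all densities, with the $L_1$ metric. Let $\cP_{\log}$ be the set of densities with $\int p\ln p<\infty$, with the metric of the Orlicz space $L\log L$. Both spaces are complete.

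\begin{theorem}\label{thm:main}
Let $d\geq2$, and fix any schedule.
\begin{enumerate}
\item For every short sampler, the densities $p$ satisfying
\[
\limsup_{n\to\infty}\Err_n(p)=1
\]
form a dense $G_\delta$ subset of $\cP$. Those of finite entropy form a dense $G_\delta$ subset of $\cP_{\log}$.
\item For the exact sampler, $\Err_n(p)\to0$ for every $p\in\cP_{\log}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Three comments help to place Theorem~\ref{thm:main}.
\begin{enumerate}
\item \textbf{(The chain is responsible.)} The two parts use the same network, initialization, data and step size. The width may be arbitrarily large, and $T_n$ may grow arbitrarily slowly. Thus neither limited capacity nor overfitting explains the failure.
\item \textbf{(Training creates the mode.)} The initial model is uniform, and the proposals reach the entire ball. The hard densities are small perturbations of any given smooth positive density (Proposition~\ref{prop:ring}).
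\item \textbf{(Scope.)} The theorem concerns deterministic schedules in the stated range, and samplers of the form \eqref{eq:short}. It shows failure along a subsequence. It does not apply to smooth positive densities, on which CD succeeds by the next theorem.
\end{enumerate}
\end{remark}

\subsection{Can the spurious modes be removed?}

For $\alpha\in(0,1)$, let $z$ be the least number with $\lambda(f\leq z)\geq1-\alpha$, and define the \emph{trimmed model}
\[
q_f^\alpha\propto e^f\,\one[f\leq z].
\]
Trimming discards volume at most $\alpha$. It therefore discards data mass at most $\omega_p(\alpha):=\sup\{p(A):\lambda(A)\leq\alpha\}$, which tends to $0$ with $\alpha$. The next statement uses the space $(\cH,\|\cdot\|)$ of infinite-width networks and an excess risk $\cE_p\geq0$, both defined in Section~\ref{sec:notation}.

\begin{theorem}\label{thm:trim}
Let $d\geq1$, and fix a schedule, a short sampler, and any $p\in\cP$. For $n\geq n_0(d)$, with probability at least $1-2/n^2$, every $g\in\cH$ and $\alpha\in(0,1)$ satisfy
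\begin{align*}
\frac1n\sum_{i<n}\TV(p,q^\alpha_{f_i})\quad\leq\quad&\omega_p(\alpha)&&\text{(trimming error)}\\
+\ &\frac{\sqrt{8\cE_p(g)}}{\alpha\kappa}&&\text{(reference error)}\\
+\ &\frac2\alpha\sqrt{\frac{\|g\|^2+8}{\kappa T}}&&\text{(training error)}.
\end{align*}
Moreover $\inf_{g\in\cH}\cE_p(g)=0$. If $\ln p\in\cH$, for instance if $p$ is smooth and positive on $\cB$, then the untrimmed error satisfies $\Err_n(p)=O(T_n^{-1/2})$.
\end{theorem}

Choosing $\alpha$ with held-out data gives almost sure consistency for every density (Corollary~\ref{cor:consistency}).

\subsection{Related work}

\paragraph{Analyses of contrastive divergence.}
\citet{mackay} and \citet{cph} showed that fixed points of CD can differ from likelihood maximizers in models of fixed size. \citet{sutskever} showed that the update need not be a gradient, and \citet{yuille} gave sufficient conditions for convergence. The closest positive results are those of \citet{jiang} and \citet{glaser}. They obtain rates of about $n^{-1/3}$ and $n^{-1/2}$ respectively, for a finite-dimensional exponential family containing the truth, with $k$ above a threshold set by the mixing rate. The present rates are slower, but the density is arbitrary and $k=1$ is allowed. For wide shallow energies, \citet{de1} bound the statistical error of norm-constrained likelihood and Stein estimators, and \citet{de2} develop particle-based training dynamics. We know of no earlier theorem deciding whether fixed-length CD is consistent over a nonparametric class.

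\paragraph{Spurious modes.}
It is a familiar heuristic that CD fails to suppress modes which its chains do not visit \citep[Section 18.2]{gbc}. Experiments show that energies trained with short chains can have stationary laws unlike the data \citep{nijkamp}, and \citet{carbone} analyze errors in the weights of well-separated mixture components. Theorem~\ref{thm:main} shows that such failures can persist for one fixed density as data, width and training time all diverge.

\paragraph{Pairwise losses.}
For particular samplers, one-step CD is known to be related to losses that compare a data point with a perturbation of it \citep{hyvarinen,mpf,ceylan,yair,olmin}. Our risk $\cR_p$ is of this kind. We handle $k>1$ by freezing the weights $S_W$ at each iterate, in the way that \citet{jlt} freeze the features.

\paragraph{Networks near initialization.}
Besides the regret argument, we take from \citet{jlt} the use of linearization over the whole domain and the approximation of a measurable target by clamping and smoothing. The tangent kernel is due to \citet{jacot}, and the paired initialization appears in \citet{chizat}. Lemma~\ref{lem:bump} is a version of known descriptions of the associated function space \citep{bach,bietti,jtx}; a proof is included.

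\subsection{Further notation and technical background}\label{sec:notation}

Write $|\cdot|$ for the Euclidean norm, and $\nu(u):=\int u\dif\nu$ for a signed measure $\nu$. Densities are identified with their measures, and $pK$ is the law of one step of $K$ started from $p$.

The space $\cH$ consists of the functions
\[
g(x)=\E_w\bigl[\ip{U(w)}{\tilde x}\one[w^\top\tilde x\geq0]\bigr],\qquad w\sim\mathcal N(0,I_{d+1}),
\]
on $\cB$ with $\E|U(w)|^2<\infty$. The squared norm $\|g\|^2$ is the least value of $\E|U(w)|^2$ over all such representations. This is the reproducing kernel Hilbert space of
\[
G(x,y):=\tilde x^\top\tilde y\,\Pr[w^\top\tilde x\geq0,\ w^\top\tilde y\geq0]
=\frac{(1+x^\top y)(\pi-\vartheta(x,y))}{4\pi},
\]
where $\vartheta(x,y)$ is the angle between $\tilde x$ and $\tilde y$. Since $G(x,x)\leq1$ and $G$ is Lipschitz on $\cB^2$,
\begin{equation}\label{eq:holder}
|g(x)|\leq\|g\|,\qquad |g(x)-g(y)|\leq C\|g\|\,|x-y|^{1/2}.
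\end{equation}
For a signed measure $\nu$, let $G\nu:=\int G(\cdot,y)\,\nu(\mathrm dy)$. Then $\ip{G\nu}{g}=\nu(g)$ for all $g\in\cH$.

Let $\Phi(s):=e^s$ for $s\leq0$ and $\Phi(s):=1+s$ for $s\geq0$. This loss is positive, convex, increasing and $1$-Lipschitz. Its derivative $\Phi'(s)=\min\{1,e^s\}$ is the Metropolis acceptance probability. For bounded measurable $f$, put $s_f(x,y):=f(y)-f(x)$ and
\begin{align*}
\cR_p(f)&:=\iint p(x)\Phi(s_f(x,y)),\\
\Delta_{p,f}(x,y)&:=p(x)\Phi(s_f)+p(y)\Phi(-s_f)-\inf_{s\in\R}\bigl[p(x)\Phi(s)+p(y)\Phi(-s)\bigr],\\
\cE_p(f)&:=\frac12\iint\Delta_{p,f}.
\end{align*}
The infimum lies in $[0,p(x)+p(y)]$, and is approached as $s\to\ln(p(y)/p(x))$. The difference $\cR_p(f)-\cE_p(f)$ does not depend on $f$.

Finally, the mean updates along a run are recorded by
\[
\nu_i:=p-pK_{W_i},\qquad \mu_t:=\eta\sum_{i<t}\nu_i,\qquad \bar f_t:=G\mu_t\in\cH.
\]

\section{Discussion and proof sketch of Theorem~\ref{thm:main}}

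We first state the two tools used throughout, and then explain how they produce a spurious mode. Complete proofs are in Appendix~\ref{app:main}.

\subsection{Key technical lemmas}

The first tool replaces the network by $\bar f_t$ and gives a regret inequality. The approximation must hold on all of $\cB$, since a normalizing constant can be dominated by a tiny region.

\begin{lemma}\label{lem:regret}
Fix any schedule, sampler and density. For $n\geq n_0(d)$, with probability at least $1-2/n^2$, all $t\leq n$ and $g\in\cH$ satisfy
\begin{gather}
\sup_{x\in\cB}|f_t(x)-\bar f_t(x)|\leq1/T,\label{eq:lin}\\
\|\bar f_t-g\|^2+2\eta\sum_{i<t}\nu_i(g-f_i)\leq\|g\|^2+8.\label{eq:regret}
\end{gather}
\end{lemma}

Call this the \emph{good event}. For $k>1$, the CD update need not be the gradient of a fixed objective. It is, however, the gradient of a convex functional once $S_W$ is frozen. Changing $S_W$ alters the corresponding excess risk only by a bounded factor, which gives the second tool.

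\begin{lemma}\label{lem:frozen}
Let $K$ have the form \eqref{eq:short} for a bounded $f$. For every density $p$ and bounded $g$,
\[
(p-pK)(g-f)\geq\kappa\,\cE_p(f)-\cE_p(g)/\kappa.
\]
\end{lemma}

For a short sampler, the two lemmas show that on the good event
\begin{equation}\label{eq:both}
\|\bar f_t-g\|^2+2\kappa\eta\sum_{i<t}\cE_p(f_i)\leq\|g\|^2+8+\frac{2T}\kappa\cE_p(g)
\qquad(t\leq n,\ g\in\cH).
\end{equation}

\subsection{Overshoot analysis}

The hard density puts a little mass on a ring slightly smaller than the network can resolve by time $T$. Define a length $\ell\in(0,1)$, height $h$, radius $r$ and mass $\eps$ by
\begin{equation}\label{eq:scales}
T\ell^{d+1}=h=d\ln(1/\ell),\qquad r:=\ell h^{-1/2},\qquad\eps:=h^{-2}.
\end{equation}
The first equation determines $\ell$ uniquely. As $T\to\infty$ we have $\ell\to0$ and $h\to\infty$, and always $e^{-h}=\ell^d$. Let $\sigma$ be the uniform density on $\{r/2\leq|x|\leq r\}$.

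\begin{proposition}\label{prop:ring}
Let $d\geq2$, and fix a schedule, a short sampler, and a smooth positive density $p_0$ on $\cB$. Then $p^{(n)}:=(1-\eps)p_0+\eps\sigma$ satisfies $\Err_n(p^{(n)})\to1$.
\end{proposition}

The proof uses two references. The first is $\ln p_0$ plus a bump of height $h$ and width $\ell$. It shows that $\|\bar f_t\|=O(h/\sqrt\ell)$, and that most iterates lift the ring almost $h$ above their median. The second is $\ln p_0$ itself. It shows that keeping the ring so high requires $\mu_t$ to place a large positive mass there.

Near the origin, $G(x,y)\approx\frac14-\frac{|x-y|}{4\pi}$. When $d\geq2$, a point of the ring is closer to the center than it is, on average, to the rest of the ring. Raising the ring therefore raises the center by more. The chain does push back, but with a bounded force per unit volume however large $f$ is. The center ends up higher than the ring by at least a constant times $h^{1/4}$. This costs almost nothing in $\cE_p$, yet after exponentiation it outweighs the bulk of the model.

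\subsection{From one ring to a generic density}

For fixed $n$, the map $p\mapsto\Err_n(p)$ is continuous. Proposition~\ref{prop:ring} supplies bad densities arbitrarily near a dense set, so Baire's theorem gives the first part of Theorem~\ref{thm:main}. For the exact sampler, \eqref{eq:regret} controls the Kullback--Leibler divergence, which gives the second part.

\section{Discussion and proof sketch of Theorem~\ref{thm:trim}}

By \eqref{eq:both}, the average excess risk of the iterates is small. This says that $e^{f(x)-f(y)}$ is close to $p(x)/p(y)$ for most pairs. Averaging over the top $\alpha$ fraction of the ball produces one point $y$ for which this holds against most lower points $x$. Hence $e^f$ is nearly proportional to $p$ below the cutoff.

\begin{lemma}\label{lem:tv}
Every density $p$, bounded $f$ and $\alpha\in(0,1)$ satisfy
\[
\TV(p,q_f^\alpha)\leq\omega_p(\alpha)+\frac{\sqrt{8\cE_p(f)}}\alpha,
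\qquad
\TV(p,q_f)\leq e^{2\sup|f|}\sqrt{2\cE_p(f)}.
\]
\end{lemma}

The best $\alpha$ depends on $p$. It can be selected by the minimum distance method \citep{yatracos,dl}, which is a one-dimensional comparison here. This selection requires integrals of $e^{f_i}$, and we make no claim about its computational cost.

\begin{corollary}\label{cor:consistency}
In the setting of Theorem~\ref{thm:trim}, let $\hat p$ be the empirical measure of $n$ further examples. Let $\hat q_i$ minimize $\sup_z|q(f_i\leq z)-\hat p(f_i\leq z)|$ over $q\in\{q_{f_i}^{1/j}:2\leq j\leq n\}$. Then, for every density $p$,
\[
\frac1n\sum_{i<n}\TV(p,\hat q_i)\longrightarrow0\qquad\text{almost surely.}
\]
\end{corollary}

The proofs are in Appendix~\ref{app:trim}.

\section{Concluding remarks and open problems}

\paragraph{Bounded densities.}
The rings in Proposition~\ref{prop:ring} have unbounded height. Is untrimmed CD consistent for every bounded density?

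\paragraph{One dimension.}
The geometric inequality behind the overshoot is no longer strict when $d=1$. We do not know whether trimming is needed there.

\paragraph{Adaptive stopping.}
Theorem~\ref{thm:main} leaves room for a rule that uses validation data to avoid bad training times. Is there a density on which all sufficiently late iterates fail?

\paragraph{Other samplers.}
Unclipped Langevin dynamics and persistent chains are not covered by \eqref{eq:short}. It would be useful to know whether they create the same modes, and how quickly the chain length must grow with $T$ to prevent them.

\appendix

\section{Proof of Theorem~\ref{thm:main} and supporting results}\label{app:main}

Positive constants $c,C$ may change from line to line. They depend only on $d$, except in the proofs of Proposition~\ref{prop:ring} and Theorem~\ref{thm:main}, where they may also depend on $\kappa$ and $p_0$.

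\subsection{Technical preliminaries}

We begin by checking that the samplers named in the introduction are short.

\begin{lemma}\label{lem:mh}
Fix $k\geq1$, $\gamma>0$ and $V\geq0$. Consider the Metropolis--Hastings chain for $q_f$ with proposal $\mathcal N(x+v_W(x),\gamma^2I)$, where $|v_W|\leq V$ and proposals outside $\cB$ are rejected. Its $k$-step kernel satisfies \eqref{eq:short}, with $\kappa$ depending only on $(k,\gamma,V,d)$.
\end{lemma}

\begin{proof}
On $\cB^2$, the proposal density $Q$ lies in a fixed interval $[Q_0,Q_1]\subset(0,\infty)$. The density of an accepted move is $\min\{Q(x,y),Q(y,x)e^{s_f}\}$, which lies between $Q_0\Phi'(s_f)$ and $Q_1\Phi'(s_f)$. Each step is rejected with probability at least some fixed $\rho_0>0$, because the proposal may leave $\cB$.

Expand the $k$-step kernel according to which steps are accepted. Since $\Phi'(s)\Phi'(s')\leq\Phi'(s+s')$, a pattern with $j\geq1$ acceptances contributes density at most $Q_1^j\Phi'(s_f(x,y))$. The pattern accepting only the last step contributes at least $\rho_0^{k-1}Q_0\Phi'(s_f(x,y))$. Thus $\rho_0^{k-1}Q_0\leq S_W\leq(1+Q_1)^k$. Finally, $S_W$ is symmetric because the chain is reversible and $e^{f(x)}\Phi'(s_f(x,y))=\min\{e^{f(x)},e^{f(y)}\}$ is symmetric.
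\end{proof}

Next we bound the norm of a bump of width $L$.

\begin{lemma}\label{lem:bump}
Let $0<L\leq1$. Suppose $\varphi\in C^\infty(\R^d)$ is supported in $\{|x|\leq4L\}$ and $|\partial^\beta\varphi|\leq L^{-|\beta|}$ for $|\beta|\leq d+1$. Then its restriction to $\cB$ satisfies $\|\varphi\|\leq CL^{-1/2}$. In particular, $\cH$ contains every smooth function on $\cB$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
\varphi(x)=\int_{S^{d-1}}F_v(v^\top x)\dif v,\qquad
F_v(s):=c_d\int_\R\hat\varphi(\tau v)|\tau|^{d-1}e^{\mathrm i\tau s}\dif\tau,
\]
where $F_v$ is real. By Plancherel's theorem and rescaling to $L=1$,
\[
\int_{S^{d-1}}\int_\R F_v'(s)^2\dif s\dif v=C\int_{\R^d}|\hat\varphi(\xi)|^2|\xi|^{d+1}\dif\xi\leq C/L.
\]
On $\cB$, the function $\varphi$ differs by a constant from
\[
\varphi_1(x):=\int_{S^{d-1}}\int_{-1}^1F_v'(s)\one[v^\top x\geq s]\dif s\dif v.
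\]
For Gaussian $w=(w',w_{d+1})$, put $v=w'/|w'|$ and $s=-w_{d+1}/|w'|$. Then $\one[w^\top\tilde x\geq0]=\one[v^\top x\geq s]$, and the density $\varrho$ of $(v,s)$ is bounded below on $S^{d-1}\times[-1,1]$. Take $U(w)$ to be the last coordinate vector multiplied by $\sqrt2F_v'(s)\one[|s|\leq1]/\varrho(v,s)$. This represents $\varphi_1$, so $\|\varphi_1\|\leq CL^{-1/2}$.

The constant function $1=2\E_w\one[w^\top\tilde x\geq0]$ also lies in $\cH$. By \eqref{eq:holder}, the constant $\varphi(0)-\varphi_1(0)$ has magnitude at most $1+\|\varphi_1\|$, which finishes the proof.
\end{proof}

The last preliminary describes how a unit mass at $y$ changes the height of the center relative to the ring.

\begin{lemma}\label{lem:psi}
Let $d\geq2$, let $\sigma$ be uniform on $\{r/2\leq|x|\leq r\}$, and set
\[
\psi(y):=G(0,y)-\int G(x,y)\,\sigma(\mathrm dx).
\]
For all sufficiently small $r$, the following hold.
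\begin{enumerate}
\item $\psi(y)\geq cr$ for $|y|\leq r$.
\item $|\psi(y)|\leq Cr^2/|y|$ for $0<|y|\leq4$.
\item $\psi$ is smooth on $\{|y|>r\}$, and $|\partial^\beta\psi(y)|\leq Cr^2|y|^{-1-|\beta|}$ for $2r\leq|y|\leq4$ and $|\beta|\leq d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $x\mapsto\tilde x/|\tilde x|$ is a diffeomorphism from $\R^d$ onto an open hemisphere, and its differential at $0$ is an isometry. The function $\vartheta$ is the spherical distance between images. Hence $\vartheta^2$ is smooth and vanishes to second order on the diagonal, and $c|x-y|\leq\vartheta(x,y)\leq C|x-y|$ for $|x|,|y|\leq4$. Differentiating $\sqrt{\vartheta^2}$ gives, on this region and off the diagonal,
\begin{equation}\label{eq:Gderiv}
|\partial_{x,y}^\beta G(x,y)|\leq C|x-y|^{1-|\beta|}\qquad(1\leq|\beta|\leq d+3).
\end{equation}

For $|x|,|y|\leq r$ we have $G(x,y)=\frac14-\frac{|x-y|}{4\pi}+O(r^2)$. Therefore, for $|y|\leq r$,
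\[
\psi(y)=\frac1{4\pi}\Bigl(\int|x-y|\,\sigma(\mathrm dx)-|y|\Bigr)+O(r^2).
\]
Since $\sigma$ has mean zero and is not supported on a line, Jensen's inequality shows that the bracket is strictly positive. By compactness and scaling it is at least $cr$. This proves the first claim.

For the third claim, expand $\partial_y^\beta G(x,y)$ in $x$ around $0$. The linear term integrates to zero against $\sigma$, and \eqref{eq:Gderiv} bounds the remainder by $Cr^2|y|^{-1-|\beta|}$. The second claim follows from the third when $|y|\geq2r$. Otherwise it follows from the Lipschitz bound $|\psi|\leq Cr$.
\end{proof}

\subsection{Optimization proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Each update moves each row by at most $2\eta/\sqrt m$. Thus every row stays within $\rho:=2T/\sqrt m$ of its initial value.

Intersections of two halfspaces in $\R^{d+1}$ form a VC class. By the VC inequality for the $m/2$ independent rows, with probability at least $1-n^{-2}$, the fraction of initial rows in every such set is within $\delta:=C\sqrt{\ln(m)/m}$ of its Gaussian measure. Assume this holds.

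The activation of row $j$ at a point $x$ can change during training only if $|w_{0,j}^\top\tilde x|\leq\rho|\tilde x|$. This slab has Gaussian measure at most $\rho$. So for every $x$, at most $(\rho+\delta)m$ activations ever change. Each contributes at most $\rho/\sqrt m$ to the linearization error, and $f(\cdot;W_0)=0$, whence
\[
|f_t(x)-\ip{\nabla_Wf(x;W_0)}{W_t-W_0}|\leq2T(\rho+\delta).
\]
Likewise, for all $x,z\in\cB$ and $i\leq n$,
\[
|\ip{\nabla_Wf(x;W_0)}{\nabla_Wf(z;W_i)}-G(x,z)|\leq\rho+2\delta.
\]
Expanding $W_t-W_0$ as a sum of updates gives
\[
\Bigl|f_t(x)-\eta\sum_{i<t}\bigl(G(x,X_i)-G(x,Y_i)\bigr)\Bigr|\leq6T(\rho+\delta).
\]
Since $T\leq n^{1/5}$ and $m\geq n^2$, this is at most $1/(2T)$ for $n\geq n_0(d)$.

Next, $M_t:=\eta\sum_{i<t}(G(\cdot,X_i)-G(\cdot,Y_i))-\bar f_t$ is a martingale in $\cH$, with increments of norm at most $4\eta$. A Hilbert space martingale started at zero, with $n$ increments of norm at most $b$, satisfies $\Pr[\max_t\|M_t\|\geq u]\leq2\exp(-u^2/(2nb^2))$ \citep[Theorem 3.5]{pinelis}. Consequently
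\[
\Pr\Bigl[\max_{t\leq n}\|M_t\|\geq\frac1{2T}\Bigr]\leq2\exp\Bigl(-\frac n{128T^4}\Bigr)\leq n^{-2}
\]
for large $n$. Together with \eqref{eq:holder}, this proves \eqref{eq:lin}.

Finally, $\bar f_{i+1}=\bar f_i+\eta G\nu_i$ and $\|G\nu_i\|\leq2$, so
\[
\|\bar f_{i+1}-g\|^2\leq\|\bar f_i-g\|^2-2\eta\,\nu_i(g-\bar f_i)+4\eta^2.
\]
By \eqref{eq:lin}, $|\nu_i(f_i-\bar f_i)|\leq2/T$. Summing over $i<t$ proves \eqref{eq:regret}, because $4n\eta/T+4n\eta^2\leq8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
The atom of $K(x,\cdot)$ at $x$ contributes nothing to $p-pK$. Thus
\begin{equation}\label{eq:drift}
(p-pK)(g-f)=\iint p(x)S(x,y)\,\Phi'(s_f)\,(s_f-s_g).
\end{equation}
By convexity of $\Phi$ and symmetry of $S$, this is at least
\[
\iint p(x)S(x,y)\bigl(\Phi(s_f)-\Phi(s_g)\bigr)=\frac12\iint S\,(\Delta_{p,f}-\Delta_{p,g}).
\]
Both $\Delta$ terms are nonnegative, and $\kappa\leq S\leq1/\kappa$.
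\end{proof}

\subsection{Approximation proofs}

\begin{lemma}\label{lem:approx}
For every $p\in\cP$, $\inf_{g\in\cH}\cE_p(g)=0$. For every $p\in\cP_{\log}$, also $\inf_{g\in\cH}\KL(p\|q_g)=0$.
\end{lemma}

\begin{proof}
Let $g_M$ be $\ln p$ clamped to $[-M,M]$. If $p(x)=p(y)=0$, then $\Delta_{p,g_M}(x,y)=0$. Otherwise $s_{g_M}(x,y)$ lies between $0$ and $\ln(p(y)/p(x))\in[-\infty,\infty]$, and converges to the latter as $M\to\infty$. Hence $\Delta_{p,g_M}\to0$ pointwise, and convexity gives
\[
\Delta_{p,g_M}(x,y)\leq\Delta_{p,0}(x,y)\leq p(x)+p(y).
\]
Dominated convergence shows $\cE_p(g_M)\to0$.

If $p\in\cP_{\log}$, then $\KL(p\|q_{g_M})=\int p\ln p-\int pg_M+\ln\int e^{g_M}$. This tends to $0$ by dominated convergence, since $|pg_M|\leq p|\ln p|$ and $e^{g_M}\leq\max\{p,1\}$.

Each $g_M$ is an almost everywhere limit of uniformly bounded smooth functions. These lie in $\cH$ by Lemma~\ref{lem:bump}, and both functionals are continuous along such limits.
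\end{proof}

\subsection{Proofs of main results: Proposition~\ref{prop:ring} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Take $n$ large, and write $p:=p^{(n)}$, $g_0:=\ln p_0\in\cH$ and $S_i:=S_{W_i}$. We work on the good event, where the argument is deterministic. Fix a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on $\{|x|\leq1\}$ and $0$ on $\{|x|\geq2\}$, and put $\chi_L(x):=\chi(x/L)$. Recall from \eqref{eq:scales} that $e^{-h}=\ell^d$ and $T\ell^d=h/\ell$.

\paragraph{Norm and risk bounds.}
Define the nonnegative functional
\[
J(f):=(1-\eps)\cE_{p_0}(f)+\eps\cR_\sigma(f).
\]
Since $\cR_p$ is linear in $p$, the difference $J-\cE_p$ is constant. By Lemma~\ref{lem:approx}, this constant is $\inf_\cH J$.

Take the reference $g:=g_0+h\chi_\ell$. Lemma~\ref{lem:bump} gives $\|g\|^2\leq Ch^2/\ell$. Since $\cE_{p_0}(g_0)=0$, $p_0$ is bounded and $\Phi$ is Lipschitz, $\cE_{p_0}(g)\leq Ch\ell^d$. For $x$ in the ring, $s_g(x,y)\leq C$ for all $y$, and $s_g(x,y)\leq C-h$ when $|y|\geq2\ell$. Hence $\cR_\sigma(g)\leq C\ell^d$.

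It follows that $\cE_p(g)\leq J(g)\leq Ch\ell^d$, and that $J\leq\cE_p+Ch\ell^d$ everywhere. Substituting in \eqref{eq:both} gives
\begin{equation}\label{eq:normrisk}
\max_{i\leq n}\|\bar f_i\|\leq\frac{Ch}{\sqrt\ell},\qquad
\frac1n\sum_{i<n}J(f_i)\leq Ch\ell^d.
\end{equation}
By \eqref{eq:holder} and \eqref{eq:lin}, every iterate therefore satisfies
\begin{equation}\label{eq:modulus}
|f_i(x)-f_i(y)|\leq Ch\sqrt{|x-y|/\ell}+2.
\end{equation}
Call $i<n$ \emph{typical} if $J(f_i)\leq h^2\ell^d$. By \eqref{eq:normrisk}, at most $Cn/h$ indices are not typical.

\paragraph{The ring is high.}
Let $b_i$ be a median of $f_i$ under $\lambda$. Restrict $y$ to $\{f_i\geq b_i\}$ in the definition of $\cR_\sigma$, and apply Jensen's inequality in $x$. For typical $i$, this gives
\[
\tfrac12\Phi\bigl(b_i-\sigma(f_i)\bigr)\leq\cR_\sigma(f_i)\leq J(f_i)/\eps\leq h^4e^{-h}.
\]
Since $2h^4e^{-h}<1$, the argument of $\Phi$ is negative, and so
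\begin{equation}\label{eq:high}
\sigma(f_i)\geq b_i+h-\ln(2h^4).
\end{equation}

High values have a cost under $p_0$. If $f_i(x)\leq b_i$ and $f_i(y)\geq b_i+u$ with $u\geq0$, then $\Delta_{p_0,f_i}(x,y)\geq up_0(x)-p_0(y)$. Thus, for all $u$ above a constant depending on $p_0$,
\begin{equation}\label{eq:cost}
\cE_{p_0}(f_i)\geq cu\,\lambda(f_i\geq b_i+u).
\end{equation}
For typical $i$, \eqref{eq:high} gives a point of the ring where $f_i\geq b_i+3h/4$. By \eqref{eq:modulus}, $f_i\geq b_i+h/2$ on a ball of radius $c\ell$ around that point. Hence
\begin{equation}\label{eq:costly}
\cE_{p_0}(f_i)\geq ch\ell^d\qquad\text{for typical }i.
\end{equation}

\paragraph{The updates accumulate on the ring.}
By \eqref{eq:short}, the density of $\nu_i$ at $x$ is
\[
p(x)\int S_i(x,y)\Phi'(s_{f_i}(x,y))\,\lambda(\mathrm dy)
-\int p(y)S_i(y,x)\Phi'(s_{f_i}(y,x))\,\lambda(\mathrm dy).
\]
The second term is at most $1/\kappa$ in magnitude. In the first term, the contribution of $(1-\eps)p_0$ is at most $C$. The contribution of $\eps\sigma$ is nonnegative, is supported on the ring, and has mass
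\[
\pi_i:=\eps\iint\sigma(x)S_i(x,y)\Phi'(s_{f_i}(x,y)).
\]
We can therefore write
\begin{equation}\label{eq:split}
\mu_t=\mu_t^{\mathrm{ring}}+\mu_t^{\mathrm{rest}},
\end{equation}
where $\mu_t^{\mathrm{ring}}$ is a nonnegative measure on the ring with mass $A_t:=\eta\sum_{i<t}\pi_i$, and $\mu_t^{\mathrm{rest}}$ has density at most $CT$ in magnitude.

To bound $A_t$ from below, use the reference $g_0$. Let $C_0:=\sup|s_{g_0}|$. Considering $s\geq-2h$ and $s<-2h$ separately shows that, for large $h$,
\[
\Phi'(s)(C_0-s)\leq3h\Phi'(s)+3he^{-2h}\qquad(s\in\R).
\]
Apply Lemma~\ref{lem:frozen} to $p_0$, and apply \eqref{eq:drift} with this inequality to $\sigma$. The result is
\[
\nu_i(g_0-f_i)\geq\frac\kappa2\cE_{p_0}(f_i)-3h\pi_i-Ch\ell^{2d}.
\]
On the other hand, \eqref{eq:regret} gives $\eta\sum_{i<t}\nu_i(g_0-f_i)\leq C$.

Now suppose $t\geq nh^{-1/4}$. Then at least half of the indices $i<t$ are typical, and $\eta t\geq Th^{-1/4}$. By \eqref{eq:costly},
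\[
3hA_t\geq cTh^{3/4}\ell^d-CTh\ell^{2d}-C.
\]
The first term equals $ch^{7/4}/\ell$ and dominates the other two. Thus
\begin{equation}\label{eq:mass}
A_t\geq ch^{3/4}/\ell\qquad\text{for }t\geq nh^{-1/4}.
\end{equation}

\paragraph{The center overshoots.}
Let $\psi$ be as in Lemma~\ref{lem:psi}. On $\cB$, the function $(1-\chi_\ell)\psi$ is the sum of the pieces $(\chi_{2L}-\chi_L)\psi$ over $L=2^j\ell\leq1$, $j\geq0$. Each piece is supported in $\{L\leq|y|\leq4L\}$, and $L\geq2r$. Lemma~\ref{lem:psi} bounds its derivatives of order $|\beta|\leq d+1$ by $C(r^2/L)L^{-|\beta|}$. Lemma~\ref{lem:bump} then bounds its norm by $Cr^2L^{-3/2}$. Summing,
\[
\|(1-\chi_\ell)\psi\|\leq Cr^2\ell^{-3/2}.
\]
Since $\bar f_t=G\mu_t$ and $\chi_\ell=1$ on the ring, \eqref{eq:split} gives
\[
\bar f_t(0)-\sigma(\bar f_t)=\mu_t(\psi)
=\mu_t^{\mathrm{ring}}(\psi)+\mu_t^{\mathrm{rest}}(\chi_\ell\psi)+\ip{\bar f_t}{(1-\chi_\ell)\psi}.
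\]
For $t\geq nh^{-1/4}$, we bound the three terms using Lemma~\ref{lem:psi}, \eqref{eq:normrisk}, \eqref{eq:mass}, and $r=\ell h^{-1/2}$:
\begin{align*}
\mu_t^{\mathrm{ring}}(\psi)&\geq crA_t\geq ch^{1/4},\\
|\mu_t^{\mathrm{rest}}(\chi_\ell\psi)|&\leq CTr^2\int_{|y|\leq2\ell}|y|^{-1}\leq CTr^2\ell^{d-1}=C,\\
|\ip{\bar f_t}{(1-\chi_\ell)\psi}|&\leq Ch\ell^{-1/2}r^2\ell^{-3/2}=C.
\end{align*}
If $t$ is also typical, then \eqref{eq:lin} and \eqref{eq:high} yield
\begin{equation}\label{eq:peak}
f_t(0)\geq b_t+h+ch^{1/4}-C\ln h.
\end{equation}

\paragraph{The model is nearly singular.}
Fix a typical $t\geq nh^{-1/4}$. By \eqref{eq:modulus}, $f_t\geq f_t(0)-C$ on the ball of radius $\ell/h^2$ around the origin. That ball has measure $e^{-h}h^{-2d}$, so \eqref{eq:peak} gives
\[
\int e^{f_t}\geq\exp\bigl(b_t+ch^{1/4}-C\ln h\bigr).
\]
Let $D_t:=\{f_t<b_t+\ln h\}$. Then $q_{f_t}(D_t)\leq\exp(C\ln h-ch^{1/4})$. Meanwhile, \eqref{eq:cost} and typicality give $\lambda(D_t^c)\leq Ch^2\ell^d$, and so $p(D_t^c)\leq\eps+Ch^2\ell^d$. Therefore
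\[
\TV(p,q_{f_t})\geq p(D_t)-q_{f_t}(D_t)\geq1-o(1),
\]
uniformly over these $t$. They form at least a $1-h^{-1/4}-C/h$ fraction of all indices. Since the good event has probability tending to $1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, coupling the examples shows that
\[
|\Err_n(p)-\Err_n(p')|\leq(n+1)\TV(p,p').
\]
Hence the sets
\[
O_N:=\{p:\ \Err_n(p)>1-1/N\text{ for some }n\geq N\}
\]
are open in $\cP$, and their restrictions are open in $\cP_{\log}$.

Smooth positive densities are dense in both spaces, by truncation, mollification and normalization. For such a density $p_0$, the $L\log L$ norm of $p^{(n)}-p_0=\eps(\sigma-p_0)$ is at most
\[
C\eps\ln(e+\sup\sigma)\leq C/h\longrightarrow0.
\]
Thus $p^{(n)}\to p_0$ in both spaces. By Proposition~\ref{prop:ring}, $p^{(n)}\in O_N$ for all large $n$, so each $O_N$ is dense. Baire's theorem shows that $\bigcap_NO_N=\{p:\limsup_n\Err_n(p)=1\}$ is a dense $G_\delta$ in each space.

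For the second part, $\nu_i=p-q_{f_i}$, and for every $g\in\cH$,
\[
\nu_i(g-f_i)=\KL(p\|q_{f_i})-\KL(p\|q_g)+\KL(q_{f_i}\|q_g).
\]
The last term is nonnegative. On the good event, \eqref{eq:regret} therefore gives
\[
\frac1n\sum_{i<n}\KL(p\|q_{f_i})\leq\KL(p\|q_g)+\frac{\|g\|^2+8}{2T}.
\]
By Pinsker's and Jensen's inequalities, $\limsup_n\Err_n(p)\leq\sqrt{\KL(p\|q_g)/2}$. Lemma~\ref{lem:approx} makes the right side arbitrarily small.
\end{proof}

\section{Proof of Theorem~\ref{thm:trim} and Corollary~\ref{cor:consistency}}\label{app:trim}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
A function $u$ on $\R$ that is bounded below and has $L$-Lipschitz derivative satisfies $(u')^2\leq2L(u-\inf u)$. Apply this to $s\mapsto p(x)\Phi(s)+p(y)\Phi(-s)$, with $L=p(x)+p(y)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:flux}
\Gamma:=\iint\bigl|p(x)\Phi'(s_f)-p(y)\Phi'(-s_f)\bigr|\leq\sqrt{8\cE_p(f)}.
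\end{equation}

Let $z$ be the cutoff defining $q_f^\alpha$, so that $\lambda(f>z)\leq\alpha\leq\lambda(f\geq z)$. When $f(x)\leq z\leq f(y)$, the integrand in \eqref{eq:flux} equals $|p(x)-p(y)e^{f(x)-f(y)}|$. Averaging over $\{f\geq z\}$, we find a point $y$ for which $\gamma:=p(y)e^{-f(y)}$ satisfies $\int_{f\leq z}|p-\gamma e^f|\leq\Gamma/\alpha$. Hence
\[
\int\bigl|p-\gamma e^f\one[f\leq z]\bigr|\leq\omega_p(\alpha)+\Gamma/\alpha.
\]
The function $\gamma e^f\one[f\leq z]$ is a multiple of $q_f^\alpha$, and its integral differs from $1$ by at most the same bound. Replacing it by $q_f^\alpha$ thus at most doubles the bound. This proves the first inequality.

For the second, write $q=q_f$. The integrand in \eqref{eq:flux} equals
\[
\frac{|p(x)q(y)-p(y)q(x)|}{\max\{q(x),q(y)\}},
\]
and $q\leq e^{2\sup|f|}$. Moving the integral over $y$ inside the absolute value gives $\Gamma\geq e^{-2\sup|f|}\int|p-q|$.
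\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
On the good event, \eqref{eq:both} with $t=n$ gives
\[
\frac1n\sum_{i<n}\cE_p(f_i)\leq\frac{\cE_p(g)}{\kappa^2}+\frac{\|g\|^2+8}{2\kappa T}.
\]
The stated bound follows from the first part of Lemma~\ref{lem:tv}, Jensen's inequality, and $\sqrt{a+b}\leq\sqrt a+\sqrt b$. The claim about the infimum is Lemma~\ref{lem:approx}.

If $g:=\ln p\in\cH$, then $\cE_p(g)=0$, so the average excess risk is $O(1/T)$. Moreover \eqref{eq:both}, \eqref{eq:holder} and \eqref{eq:lin} give $\sup|f_i|\leq2\|g\|+4$ for every $i$. The second part of Lemma~\ref{lem:tv} now yields $\Err_n(p)=O(T^{-1/2})$, since the complement of the good event contributes at most $2/n^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistency}]
Write $\|\nu\|_{(i)}:=\sup_z|\nu(f_i\leq z)|$. Any two candidates for $\hat q_i$ are restrictions of $q_{f_i}$ to nested sublevel sets of $f_i$, renormalized. Their total variation distance is attained on the smaller set, and so equals their distance in $\|\cdot\|_{(i)}$. For any candidate $q$, the choice of $\hat q_i$ therefore gives
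\[
\TV(p,\hat q_i)\leq\TV(p,q)+2\|q-\hat p\|_{(i)}\leq3\TV(p,q)+2\|p-\hat p\|_{(i)}.
\]
Conditionally on the training run, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\Pr[\|p-\hat p\|_{(i)}>u]\leq2e^{-2nu^2}$. Hence $\max_{i<n}\|p-\hat p\|_{(i)}\leq\sqrt{2\ln(n)/n}$ with probability at least $1-2/n^3$.

By the Borel--Cantelli lemma, almost surely both this bound and the bound of Theorem~\ref{thm:trim} hold for all large $n$. Then, for every $j\geq2$ and $g\in\cH$,
\[
\limsup_{n\to\infty}\frac1n\sum_{i<n}\TV(p,\hat q_i)\leq3\omega_p(1/j)+\frac{3j}\kappa\sqrt{8\cE_p(g)}.
\]
Take the infimum over $g$, and then let $j\to\infty$.
\end{proof}

\end{document}
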